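# Gromov–Wasserstein Matchings: Exact Sampling & Approximate Counting for Bounded Costs at Every Fixed Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matching two $n$-point datasets with least Gromov–Wasserstein (GW) distortion is a quadratic assignment problem, and entropic regularization of couplings does not in general make it convex. We regularize over the matchings themselves. The solution is the Gibbs law proportional to $e^{-n\,\mathrm{dis}(\sigma)/\epsilon}$ on permutations.

We give an exact sampler for this law, and a fully polynomial randomized approximation scheme for its partition function, at every fixed $\epsilon>0$. This covers arbitrary uniformly weighted metric spaces of diameter at most one, and every quadratic assignment problem with bounded costs. The expected sampling time is at most $f(\epsilon)n^c$, where $c$ is an absolute constant and $f$ is very large. It is also at most $n^{\exp(O(\lceil1/\epsilon\rceil))}$. The free energy equals the entropic GW cost up to $O_\epsilon(\log n/n)$.

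Approximate counting becomes NP-hard, under randomized reductions, when $1/\epsilon$ is a large multiple of $\log n$. Under the randomized exponential time hypothesis, the second time bound for counting is therefore optimal up to the constant in its top exponent.

## 1. Introduction

**Dataset matching.** Given two datasets in unrelated spaces, one wants a measure of their discrepancy and a correspondence between their points. The GW framework [1] supplies both by comparing internal distances. Let $\{x_1,\dots,x_n\}$ and $\{y_1,\dots,y_n\}$ be metric spaces of diameter at most one, with uniform measures $\mu,\nu$. For $p,q>0$, put

$$\Gamma\big((i,j),(i',j')\big)=\big|d_{\mathcal X}(x_i,x_{i'})^q-d_{\mathcal Y}(y_j,y_{j'})^q\big|^p\in[0,1].$$

The distortion of a matching $\sigma\in S_n$ is

$$\mathrm{dis}(\sigma)=\frac1{n^2}\sum_{i,i'}\Gamma\big((i,\sigma(i)),(i',\sigma(i'))\big).$$

**Entropic GW.** The usual response to the hardness of minimizing this quantity is to pass to couplings and add an entropic penalty [2]:

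$$\mathsf S^\epsilon=\min_{\pi\in\Pi(\mu,\nu)}\ \mathbb E_{\pi\otimes\pi}[\Gamma]+\epsilon\,\mathsf D_{\rm KL}(\pi\|\mu\otimes\nu).$$

Our starting point is the duality theory presented in Goldfeld's talk [3]. For the quadratic Euclidean cost, Zhang, Goldfeld, Mroueh and Sriperumbudur [4] express this entropic GW (EGW) cost through entropic transport problems indexed by an auxiliary matrix. Rioux, Goldfeld and Kato [5] show that the resulting objective is convex when $\epsilon>16\sqrt{M_4(\mu)M_4(\nu)}$, where $M_4$ is the fourth moment. For smaller $\epsilon$ there may be several optimal couplings, and none of them is a matching.

**Regularizing over matchings.** One can instead place the penalty on the law of a random matching:

$$\mathsf G^\epsilon=\min_{\rho\in\mathcal P(S_n)}\ \mathbb E_\rho[\mathrm{dis}(\sigma)]+\frac\epsilon n\mathsf D_{\rm KL}\big(\rho\|\mathrm{Unif}(S_n)\big)=-\frac\epsilon n\log\frac1{n!}\sum_\sigma e^{-n\,\mathrm{dis}(\sigma)/\epsilon}.$$

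This problem is strictly convex for every $\epsilon$. Its solution, the Gibbs law, respects all symmetries of the data and assigns each competing alignment a definite probability. The price is that it has $n!$ variables.

**Questions.**

1. Can it be solved in polynomial time where EGW is not convex?
2. How closely does EGW approximate it?
3. How small can $\epsilon$ be before it becomes intractable?

### 1.1 Contributions

Theorem 1 answers the first question for all metric spaces as above, all $p,q$, and every fixed $\epsilon$. The sampler is exact, and the degree of the polynomial does not depend on $\epsilon$. Theorem 2 shows that EGW determines the sum over all $n!$ matchings up to a polynomial factor. Theorems 1 and 3 place the onset of hardness at $1/\epsilon\asymp\log n$, in the sense explained after Theorem 3.

**Approach.** We dualize only the few directions that obstruct convexity. For each relevant value of the dual variable, the remaining entropic problem obeys the recursion of a partition function, with errors whose sum is bounded independently of $n$. This recursion drives a rejection sampler. Finally, the dual objective is smooth uniformly in $n$, so the dual variable can be drawn without searching its grid.

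### 1.2 Literature review

**GW algorithms.** The methods of [5] reach stationary points of EGW, and global minimizers under convexity. Duality and its algorithms have been extended to other costs in [6, 7]. Global methods for low-dimensional point clouds appear in [8, 9], and hardness proofs in [10, 11]. These works concern optimization rather than sampling or counting.

**Linear assignment.** For linear costs the partition function is a permanent, approximated by Jerrum, Sinclair and Vigoda [12]. Its relation to Sinkhorn scaling and entropic transport is studied in [13–16]. Huber [17] and Huber and Law [18] sample dense instances exactly using nested upper bounds. We use their rejection scheme, with a different bound that accommodates quadratic costs.

**Quadratic interactions.** The closest worst-case result we know is by Barvinok and Soberón [19]. In our scaling, it gives quasi-polynomial approximate counting when $1/\epsilon$ is below a small absolute constant. For Ising models, Jain, Koehler and Risteski [20] bound the mean-field error. Koehler, Lee and Risteski [21] sample Ising models by linearizing the large eigenvalues, with an exponent that grows with their number. Our spectral splitting follows [21] and Vavasis [22].

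To our knowledge, no polynomial-time sampler or counting scheme for general bounded quadratic assignment was known at every fixed temperature.

### 1.3 Notation

Let $\Omega=[n]^2$, and let $\mathcal B\subset\mathbb R^\Omega$ be the set of doubly stochastic matrices. We identify a permutation with its matrix and write $h(P)=-\sum_zP_z\log P_z$. The norms $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ are entrywise. A matrix $a\oplus b=(a_k+b_l)_{k,l}$ is called *additive*.

Costs are given as rational numbers, and running times omit a fixed polynomial in their bit length. Random choices with efficiently computable probabilities are made exactly, by comparison with a lazily generated uniform variable.

## 2. Sampling and Counting Guarantees

**Setting.** Let $n\ge2$ and $\beta\ge1$ be integers, and let $J:\Omega\times\Omega\to[-\beta,\beta]$ be symmetric. Define

$$H(P)=\frac1nP^\top JP,\qquad Z=\sum_{\sigma\in S_n}e^{H(\sigma)},\qquad \mathbb G(\sigma)=\frac{e^{H(\sigma)}}Z.$$

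The GW problem is the case $J=-\Gamma/\epsilon$, $\beta=\lceil1/\epsilon\rceil$.

**Theorem 1 (Exact sampling and approximate counting).** *There are absolute constants $c,C$ and a computable function $f$ with the following property. Let*

$$t(n,\beta)=\min\big\{f(\beta)\,n^c,\ n^{e^{C\beta}}\big\}.$$

*For every $J$ as above, one can*

1. *draw a permutation with law exactly $\mathbb G$ in expected time at most $t(n,\beta)$;*
2. *given $\delta\in(0,1)$, compute in expected time at most $t(n,\beta)\delta^{-2}$ a number $\hat Z$ with $\mathbb P(|\hat Z/Z-1|\le\delta)\ge3/4$.*

**Comments.**

- **Generality.** There is no assumption of convexity, uniqueness, low rank or negative type. Bounded linear costs, as in fused GW, can be absorbed into $J$ because $\sum_zP_z=n$.
- **Spin systems.** If $J$ depends on the columns only through a coloring, one obtains dense Ising and Potts models with prescribed color counts.
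- **Size of $f$.** The function $f$ is enormous. We do not claim that the algorithm is practical.

**Theorem 2 (EGW is the free energy).** *For an absolute constant $C$ and every $J$ as above,*

$$-e^{C\beta}\ \le\ \log Z-\log\frac{n!}{n^n}-\max_{\mathcal B}(H+h)\ \le\ e^{C\beta}\log n.$$

*In particular, for the GW problem of Section 1,*

$$\mathsf S^\epsilon-\frac{\epsilon\, e^{C\beta}\log n}{n}\ \le\ \mathsf G^\epsilon\ \le\ \mathsf S^\epsilon+\frac{\epsilon\, e^{C\beta}}n .$$

The second statement follows from the first because the substitution $\pi=P/n$ gives $\max_{\mathcal B}(H+h)=n\log n-n\mathsf S^\epsilon/\epsilon$.

**Theorem 3 (Hardness at small regularization).** *There is an absolute constant $C$ such that, for $(p,q)=(2,1)$ and $1/\epsilon=\lceil C\log n\rceil$, approximating $Z$ within a factor of two on $n$-point metric spaces of diameter at most one is NP-hard under randomized reductions. Under the randomized exponential time hypothesis (ETH), it cannot be done in time $\exp(o(n^{1/3}))$.*

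**Comments.**

- **Threshold.** By Theorem 1, counting takes quasi-polynomial time when $1/\epsilon=O(\log\log n)$. It takes time $\exp(n^{o(1)})$ whenever $1/\epsilon=o(\log n)$, so under randomized ETH it is not NP-hard in that range.
- **Optimality.** Under the same hypothesis, the exponent $e^{C\beta}$ for counting cannot be replaced by $e^{o(\beta)}$. Likewise, $f$ cannot be $\exp(e^{o(\beta)})$.

## 3. Duality for Matchings

### 3.1 The Euclidean case

The role of duality is easiest to see in the setting of [4], where it also handles small $\epsilon$.

**Proposition 4.** *Fix $d_x,d_y$, and let $p=q=2$. For point clouds of diameter at most one in $\mathbb R^{d_x}$ and $\mathbb R^{d_y}$, and $\epsilon\le1$, one can sample $\mathbb G$ within total variation $\delta$ and approximate $Z$ as in Theorem 1, in time polynomial in $n$, $1/\epsilon$ and $1/\delta$.*

*Proof.* Center both clouds. Put $c_{\mathbf A}(x,y)=-4\|x\|^2\|y\|^2-32x^\top\mathbf Ay$ and $\mathbf A_\sigma=\frac1{2n}\sum_ix_iy_{\sigma(i)}^\top$. Expanding the distortion as in [4] gives

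$$\mathrm{dis}(\sigma)+32\|\mathbf A-\mathbf A_\sigma\|_2^2=\mathsf S_1+32\|\mathbf A\|_2^2+\frac1n\sum_ic_{\mathbf A}(x_i,y_{\sigma(i)}),$$

where $\mathsf S_1$ depends only on moments of the marginals.

Let $\mathbf A$ run over the grid of mesh $1/\lceil\sqrt{n/\epsilon}\rceil$ in $[-1,1]^{d_x\times d_y}$. The sum $\omega(\sigma)=\sum_{\mathbf A}e^{-32n\|\mathbf A-\mathbf A_\sigma\|_2^2/\epsilon}$ lies between positive constants $c_0$ and $c_1$ that depend only on the dimensions. By the display, $\omega(\sigma)e^{H(\sigma)}$ is a sum of polynomially many linear assignment weights.

For each summand, [12] approximates the total weight and samples the associated law, in time polynomial in the input length and $1/\delta$. Sample this mixture and accept with probability $c_0/\omega(\sigma)$. The acceptance rate is at least $c_0/c_1$, so errors grow only by a constant factor. Estimating that rate also estimates $Z$. ∎

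### 3.2 Partial duality for general costs

A general $J$ cannot be linearized with boundedly many variables, so we linearize only part of it. Set $K=3^{16\beta}$.

**Lemma 5.** *In polynomial time one can find positive integers $r,L\le K^{O(1)}$ and rational vectors $v_z\in\mathbb R^r$, $z\in\Omega$, with $\|v_z\|_2\le L$ and the following property. The matrix $R(z,z')=J(z,z')-\langle v_z,v_{z'}\rangle$ satisfies*

$$\frac1n\Delta^\top R\Delta\le\frac m{8K}\|\Delta\|_2^2\tag{1}$$

*for every $m\le n$ and every $\Delta\in\mathbb R^\Omega$ supported on an $m\times m$ submatrix.*

*Proof.* Let $\theta=1/(128\beta K^2)$, and let $J_+$ be the spectral part of $J$ with eigenvalues above $\theta n^2$. Since $\|J\|_2\le\beta n^2$, its rank is at most $\beta^2/\theta^2$. Since $J_+\preceq J^2/(\theta n^2)$, its diagonal entries are at most $\beta^2/\theta$.

Take the $v_z$ to be Gram vectors of $J_+$, adding a zero coordinate if necessary. Approximate diagonalization and rounding preserve the preceding bounds up to a factor of two, and give $R\preceq2\theta n^2I$. Also $R\preceq J$. Hence

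$$\Delta^\top R\Delta\le\min\{2\theta n^2,\beta m^2\}\|\Delta\|_2^2\le\sqrt{2\theta\beta}\,nm\|\Delta\|_2^2.\qquad∎$$

Define

$$u(P)=\frac1n\sum_zP_zv_z,\qquad H_g(P)=H(P)-n\|u(P)-g\|_2^2\quad(g\in\mathbb R^r).$$

The quadratic part of $H_g$ is $P^\top RP/n$. Put

$$\gamma=L^{-2},\qquad\ell=\lceil\sqrt n\rceil,\qquad\mathcal Q=[-L,L]^r,\qquad\mathcal G=\mathcal Q\cap\ell^{-1}\mathbb Z^r.$$

For $P\in\mathcal B$, the point $u(P)$ lies in $\mathcal Q$ and is within distance $\sqrt{r/n}$ of $\mathcal G$.

**Convention.** Through Section 5, $O(\cdot)$ hides a factor bounded by an absolute power of $K$. For example, $\log|\mathcal G|=O(\log n)$. We assume that $n$ exceeds a large absolute power of $K$, so that each $O(\log n)$ quantity below is at most $\gamma n/1000$.

Smaller $n$ cause no difficulty. Enumerating $S_n$ proves Theorem 1. Theorem 2 holds because $\log(Z/n!)$ and $\max_{\mathcal B}(H+h)-n\log n$ both lie in $[-\beta n,\beta n]$.

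A *state* $s$ is a partial matching, and $m=m(s)$ is its number of unmatched rows. The unmatched rows and columns form the *free block*. Let $\mathcal B_s$ consist of the $P\in\mathcal B$ that equal one on $s$. Set

$$F_s=\max_{\mathcal B_s}(H+h),\qquad F_s(g)=\max_{\mathcal B_s}(H_g+h),\qquad\kappa_s(g)=\frac{F_s-F_s(g)}{\gamma n}.$$

If $P^*$ attains $F_s$, then

$$F_s-n\|g-u(P^*)\|_2^2\le F_s(g)\le F_s.\tag{2}$$

Thus $F_s=\max_gF_s(g)$, which is our dual form. The number $\kappa_s(g)$ measures the suboptimality of $g$.

Let $F_s^\circ(g)\le F_s(g)$ be the maximum of $H_g+h$ over those $P\in\mathcal B_s$ whose free entries lie in $[1/(2Km),2K/m]$. On this set the Hessian of $h$ is at most $-\frac m{2K}I$, so the objective is strictly concave by (1). The ellipsoid method [23] therefore computes $F_s^\circ(g)$ to any inverse polynomial accuracy, in time polynomial in $n$ and $\beta$.

**Lemma 6 (Hidden concavity).** *Suppose $m\ge1$ and $\kappa_s(g)\le1$. Then $F_s(g)=F_s^\circ(g)$, and the maximizer $P$ is unique. On the free block, $\log P-\nabla H_g(P)$ is additive and*

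$$\frac1{Km}\le P_{kl}\le\frac Km.\tag{3}$$

*Proof.* Any maximizer $P$ satisfies $n\|u(P)-g\|_2^2\le F_s-F_s(g)\le\gamma n$. Hence

$$\|\nabla H_g(P)\|_\infty\le2\beta+2L\sqrt\gamma\le4\beta.$$

The entropy has infinite inward slope at the boundary, so $P$ is positive on the free block. Stationarity gives the additivity claim.

All cross ratios $P_{kl}P_{k'l'}/(P_{kl'}P_{k'l})$ therefore lie in $[1/K,K]$. Clearing the denominator and summing over $k',l'$ gives (3). The remaining claims follow from strict concavity. ∎

## 4. From Duality to Counting

We first record a stability estimate for additive matrices.

**Lemma 7.** *Let $P$ be an $m\times m$ doubly stochastic matrix satisfying (3), and let $\xi=a\oplus b$. If all row and column sums of $(P_{kl}\xi_{kl})$ are at most $t$ in absolute value, then $\|\xi\|_\infty\le(2K+1)t$.*

*Proof.* Both $P$ and $P^\top$ contract the oscillation of a vector by the factor $1-1/K$. The hypothesis says that $\|a+Pb\|_\infty$ and $\|b+P^\top a\|_\infty$ are at most $t$. Thus $\operatorname{osc}a\le2t+(1-1/K)\operatorname{osc}b$, and symmetrically, which gives $\operatorname{osc}b\le2Kt$. Now write $\xi_{kl}=(a+Pb)_k+b_l-(Pb)_k$. ∎

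With $0^0=1$, define

$$M_s=\frac{m!}{m^m}e^{F_s},\qquad M_s(g)=\frac{m!}{m^m}e^{F_s(g)},\qquad\Sigma_s=\sum_{g\in\mathcal G}M_s(g).$$

By (2),

$$e^{-r}M_s\le\Sigma_s\le|\mathcal G|M_s.\tag{4}$$

Write $s+ij$ for the state obtained by adding a free pair $(i,j)$. The total weight $Z_s$ of the permutations extending $s$ satisfies $Z_s=\frac1m\sum_{ij}Z_{s+ij}$. The central estimate is that $M_s(g)$ nearly satisfies the same identity.

**Proposition 8 (One-step recursion).** *Let $m\ge1$, $g\in\mathcal Q$ and $\kappa_s(g)\le1/2$. Then $\kappa_{s+ij}(g)\le\kappa_s(g)+0.01$ for every free pair, and*

$$\left|\log\frac{\sum_{ij}M_{s+ij}(g)}{m\,M_s(g)}\right|\le\eta_m,\qquad\eta_m=O(m^{-2}+n^{-1}).\tag{5}$$

Note that $\sum_{m\le n}\eta_m=O(1)$. This depends on an exact cancellation of the terms of order $1/m$, in Step 5 below.

*Proof.* The gradient of $H_g$ is $O(1)$ throughout $\mathcal B$. If $m$ is below a fixed power of $K$, it follows that $|F_{s+ij}(g)-F_s(g)|=O(1)$. Both claims then hold, since $F_{s+ij}\le F_s$. We may therefore assume that $m$ exceeds a large power of $K$.

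Let $P$ attain $F_s(g)$, and restrict all indices to the free block. Fix $(i,j)$. Write $\sum'$ for summation over the minor obtained by deleting row $i$ and column $j$.

**Step 1: An identity.** For $P'\in\mathcal B_{s+ij}$, put $\Delta=P'-P$ and

$$D(P')={\sum}'\Big(P'_{kl}\log\frac{P'_{kl}}{P_{kl}}-P'_{kl}+P_{kl}\Big).$$

The minor has mass $m-1$ under $P'$ and mass $m-2+P_{ij}$ under $P$. Since $\Delta$ is orthogonal to additive matrices, Lemma 6 gives

$$(H_g+h)(P')-F_s(g)=\log P_{ij}-1+P_{ij}-D(P')+\frac1n\Delta^\top R\Delta.\tag{6}$$

**Step 2: A lower bound on $D$.** Choose $\xi=a\oplus b$ such that

$$\sum_lP_{kl}\xi_{kl}=P_{kj},\qquad\sum_kP_{kl}\xi_{kl}=P_{il}\qquad\text{for all }k,l.\tag{7}$$

To see that this is possible, put

$$\mathbf P=\begin{pmatrix}0&P\\P^\top&0\end{pmatrix},\qquad\chi_{ij}=\begin{pmatrix}e_i\\e_j\end{pmatrix}.$$

Then (7) reads $(I+\mathbf P)(a,b)=\mathbf P\chi_{ij}$. The kernel of $I+\mathbf P$ is spanned by $(\mathbf1,-\mathbf1)$, which is orthogonal to the right side.

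Lemma 7 gives $\|\xi\|_\infty=O(1/m)$. Define

$$E_{ij}=\sum_{k,l}P_{kl}\xi_{kl}^2=\sum_ka_kP_{kj}+\sum_lb_lP_{il}=O(1/m).$$

On the minor, $\Delta$ has row sums $P_{kj}$ and column sums $P_{il}$. Hence $\sum'\Delta_{kl}\xi_{kl}=E_{ij}-P_{ij}\xi_{ij}$. The inequality $x\log(x/y)-x+y\ge xt-y(e^t-1)$, applied with $t=\xi_{kl}$, now yields

$$D(P')\ge{\sum}'\Delta_{kl}\xi_{kl}-{\sum}'P_{kl}(e^{\xi_{kl}}-1-\xi_{kl})=\tfrac12E_{ij}+O(m^{-2}).\tag{8}$$

**Step 3: A trial matrix.** On the minor, consider $P_{kl}(1+\xi_{kl})$. By (7), its row sums are $1-\alpha_k$ and its column sums are $1-\alpha'_l$, where $\alpha_k=P_{kj}\xi_{kj}$ and $\alpha'_l=P_{il}\xi_{il}$. These deficits are $O(m^{-2})$ and have a common total $\bar\alpha$. Add

$$\frac{\alpha_k+\alpha'_l}{m-1}-\frac{\bar\alpha}{(m-1)^2}=O(m^{-3})$$

to entry $(k,l)$. This defines $P'\in\mathcal B_{s+ij}$, with $P'_{kl}=P_{kl}(1+\xi_{kl}+O(m^{-2}))$ on the minor.

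For this matrix, $D(P')=\frac12E_{ij}+O(m^{-2})$ and $\|\Delta\|_1=O(1)$. Since $\|R\|_\infty=O(1)$, equation (6) gives

$$F_{s+ij}(g)-F_s(g)\ge\log P_{ij}-1+P_{ij}-\tfrac12E_{ij}-O(m^{-2}+n^{-1}).\tag{9}$$

The right side is at least $-O(\log n)$. Together with $F_{s+ij}\le F_s$, this proves the claim about $\kappa$.

**Step 4: The reverse inequality.** Now let $P'$ attain $F_{s+ij}(g)$, and write $D=D(P')$. Lemma 6 applies to $s+ij$, so both $P$ and $P'$ are at most $2K/m$ on the minor. Let $\Delta_1$ be the restriction of $\Delta$ to the minor. Strong convexity of $x\log x$ gives

$$D\ge\frac m{4K}\|\Delta_1\|_2^2,\qquad\|\Delta_1\|_1\le m\|\Delta_1\|_2\le2\sqrt{KmD}.$$

Moreover, $\|\Delta-\Delta_1\|_1\le3$. Applying (1) to $\Delta_1$, we obtain

$$\frac1n\Delta^\top R\Delta\le\frac D2+O\Big(\frac{1+\sqrt{mD}}n\Big).$$

On the other hand, (6) and (9) give $\Delta^\top R\Delta/n-D\ge-O(1/m)$. Thus $mD=O(1+\sqrt{mD})$, and so $mD=O(1)$.

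It follows that $\|\Delta\|_1=O(1)$, so the last term of (6) is $O(1/n)$. Combining (6), (8) and (9),

$$F_{s+ij}(g)-F_s(g)=\log P_{ij}-1+P_{ij}-\tfrac12E_{ij}+O(m^{-2}+n^{-1}).\tag{10}$$

**Step 5: Cancellation.** With $\dagger$ denoting the pseudoinverse,

$$E_{ij}=\chi_{ij}^\top\mathbf P(I+\mathbf P)^\dagger\mathbf P\chi_{ij},\qquad\sum_{ij}P_{ij}\chi_{ij}\chi_{ij}^\top=I+\mathbf P.$$

Therefore $\sum_{ij}P_{ij}E_{ij}$ is the trace of $\mathbf P^2$ on the range of $I+\mathbf P$. This omits only the simple eigenvalue $-1$ of $\mathbf P$, so it equals $2\sum_{ij}P_{ij}^2-1$. Consequently,

$$\frac1m\sum_{ij}P_{ij}\,e^{P_{ij}-E_{ij}/2}=1+\frac1{2m}+O(m^{-2}).$$

The ratio of the prefactors in $M_{s+ij}(g)$ and $M_s(g)$ is

$$\Big(\frac m{m-1}\Big)^{m-1}=\exp\Big(1-\frac1{2m}+O(m^{-2})\Big).$$

The last two displays and (10) give (5). ∎

### Proof of Theorem 2

Suppose $\kappa_s(g)>1/2$. Then $M_s(g)\le e^{r-\gamma n/2}\Sigma_s$ by (4). Also $M_{s+ij}(g)\le eM_s(g)$, because $\mathcal B_{s+ij}\subset\mathcal B_s$. Together with Proposition 8, this shows that every $g\in\mathcal G$ satisfies

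$$e^{-\eta_m}M_s(g)-e^{-\gamma n/3}\Sigma_s\le\frac1m\sum_{ij}M_{s+ij}(g)\le e^{\eta_m}M_s(g)+e^{-\gamma n/3}\Sigma_s.\tag{11}$$

Summing over $g$ and using the convention on $n$ gives

$$\left|\log\frac{\sum_{ij}\Sigma_{s+ij}}{m\,\Sigma_s}\right|\le\eta_m+\frac1n.\tag{12}$$

A state with $m-1$ free rows has $n-m+1$ predecessors. Iterating (12) therefore gives

$$\binom nm^{-1}\sum_{s:\,m(s)=m}\Sigma_s=e^{O(1)}\Sigma_\emptyset\qquad(0\le m\le n).\tag{13}$$

For a complete matching, $\Sigma_\sigma=e^{H(\sigma)}\sum_ge^{-n\|u(\sigma)-g\|_2^2}=e^{H(\sigma)+O(1)}$. Taking $m=0$ in (13) yields

$$Z=e^{O(1)}\Sigma_\emptyset.\tag{14}$$

The theorem follows from (4). ∎

## 5. Exact Sampling

A dual variable that is nearly optimal at the start may cease to be so as the matching grows. To cover this case, define

$$W_s(g)=M_s(g)+e^{-\gamma n/4}\Sigma_s.$$

By (11) and (12), every $g\in\mathcal G$ and every state with $m\ge1$ satisfy

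$$\frac1m\sum_{ij}W_{s+ij}(g)\le e^{\eta_m+2/n}W_s(g).$$

Replacing $F_s(\cdot)$ by $F_s^\circ(\cdot)$ changes each $M_s(\cdot)$ by at most $e^{-\gamma n}M_s$, by Lemma 6. Since $W_s(g)\ge e^{-r-\gamma n/4}M_s$, solving $|\mathcal G|$ concave programs gives a deterministic approximation $\widetilde W_s(g)$ with

$$\big|\log\big(\widetilde W_s(g)/W_s(g)\big)\big|\le1/n.$$

Set

$$U_s(g)=\widetilde W_s(g)\exp\Big(\sum_{k=1}^m(\eta_k+4/n)\Big).$$

Then $\sum_{ij}U_{s+ij}(g)\le mU_s(g)$ and $U_s(g)=e^{O(1)}W_s(g)$.

Let $g(\sigma)$ be the point of $\mathcal G$ nearest to $u(\sigma)$, with a fixed rule for ties. Then $U_\sigma(g(\sigma))\ge e^{H(\sigma)-r-1}$.

> **Algorithm 1 (one attempt).** The parameter $T$ satisfies $T\ge\sum_gU_\emptyset(g)$.
>
> 1. Choose each $g\in\mathcal G$ with probability $U_\emptyset(g)/T$. Otherwise abort.
> 2. Start from $s=\emptyset$. While $m\ge1$, move to each $s+ij$ with probability $U_{s+ij}(g)/(mU_s(g))$. Otherwise abort.
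> 3. On reaching a permutation $\sigma$, abort unless $g=g(\sigma)$. Output $\sigma$ with probability $e^{H(\sigma)-r-1}/U_\sigma(g)$.

The probabilities along a path telescope, and $(n-m)!$ paths lead to $s$. Hence

$$\mathbb P\big(g\text{ is chosen and }s\text{ is visited}\big)=\binom nm^{-1}\frac{U_s(g)}T.\tag{15}$$

An attempt therefore outputs each $\sigma$ with probability exactly $e^{H(\sigma)-r-1}/T$. Repeating until success produces the law $\mathbb G$.

The success probability is $e^{-r-1}Z/T$. If it is known to be at least $p_0$, then by Chebyshev's inequality the frequency of success in $\lceil4/(p_0\delta^2)\rceil$ attempts estimates $Z$ as required.

Take $T=\sum_gU_\emptyset(g)$, computed by enumeration. By (14), we may take $p_0=e^{-O(1)}$. Each attempt solves at most $2n^3|\mathcal G|$ concave programs. This proves both parts of Theorem 1 with the bound $n^{e^{C\beta}}$.

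## 6. Removing the Regularization from the Exponent

It remains to implement Algorithm 1 while almost never enumerating $\mathcal G$. In this section, $C$ denotes computable constants depending only on $\beta$. We assume that $n$ exceeds such a constant, since smaller instances can be enumerated.

Call a computation *fast* if it takes time $Cn^c$ with $c$ absolute. Call an event *negligible* if its probability is at most $Ce^{-\gamma n/50}$. Enumerating $\mathcal G$ polynomially many times on a negligible event adds at most $C$ to the expected time.

### 6.1 Extending the matching

Fix a $(\sqrt\gamma/10)$-net of $\mathcal Q$ with at most $C$ points. Let $\hat F_s$ be the maximum of $F_s^\circ$ over this net. By (2) and Lemma 6,

$$F_s-0.01\gamma n\le\hat F_s\le F_s.$$

Say that $(s,g)$ *passes* if the computed values satisfy $\hat F_s-F_s^\circ(g)\le0.15\gamma n$. This test is fast. It passes whenever $\kappa_s(g)\le0.1$, and only if $\kappa_s(g)\le0.2$.

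If the test passes, then $e^{-\gamma n/4}\Sigma_s\le n^{-2}M_s(g)$ by (4), so one concave program gives $\widetilde W_s(g)$. If it fails, we enumerate $\mathcal G$.

By Proposition 8, a move from $s$ is fast whenever $\kappa_s(g)\le0.05$. In the remaining case, $U_s(g)\le Ce^{-\gamma n/20}\Sigma_s$. Since $T\ge\Sigma_\emptyset$, equations (13) and (15) bound the probability of ever meeting that case by $Cn|\mathcal G|e^{-\gamma n/20}$. This is negligible.

### 6.2 Regularity of the dual objective

**Lemma 9.** *On $\{g\in\mathcal Q:\kappa_\emptyset(g)<1\}$, the function $F_\emptyset(g)/n$ is smooth. Its partial derivatives of orders $1,\dots,r$ are bounded by $C$.*

*Proof.* By Lemma 6, the maximizer $P(g)$ is interior, with a negative definite Hessian. It is smooth by the implicit function theorem. Put $\rho=nP(g)$, whose entries lie in $[1/K,K]$. Stationarity says that

$$\log\rho-2n^{-2}R\rho-2(\langle v_z,g\rangle)_z$$

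is additive.

We show by induction on the order that each derivative $\dot\rho$ of $\rho$, up to order $r$, satisfies $\|\dot\rho\|_\infty\le C$. Differentiating gives

$$\dot\rho/\rho=2n^{-2}R\dot\rho+\psi+\xi.\tag{16}$$

Here $\xi$ is additive. The matrix $\psi$ is built from the $v_z$, from $1/\rho$, and from derivatives of lower order, so $\|\psi\|_\infty\le C$.

All row and column sums of $\dot\rho$ vanish. Pairing (16) with $\dot\rho$ and using (1) gives

$$\frac1K\|\dot\rho\|_2^2\le\frac1{4K}\|\dot\rho\|_2^2+Cn\|\dot\rho\|_2.$$

Thus $\|\dot\rho\|_1\le n\|\dot\rho\|_2\le Cn^2$, and $2n^{-2}R\dot\rho+\psi$ is bounded entrywise.

Multiply (16) entrywise by $P$ and take row and column sums. The left side contributes zero, so Lemma 7 bounds $\xi$. Equation (16) then bounds $\dot\rho$, completing the induction. Finally, $\nabla F_\emptyset(g)/n=2(u(P(g))-g)$. ∎

Partition $\mathcal Q$ into at most $Cn$ cubic cells of side $1/\lceil n^{1/r}\rceil$. The function $F_\emptyset(g)/n$ is $C$-Lipschitz on $\mathcal Q$, so $\kappa_\emptyset$ varies by at most $0.01$ on each cell. Apply the test of Section 6.1 at one corner of each cell, and define a piecewise polynomial $w$ as follows.

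- **The corner passes.** Then $\kappa_\emptyset\le0.21$ on the cell. Interpolate $F_\emptyset(g)-n\log n$ on a tensor grid with $r$ equispaced nodes per coordinate, rounding the node values to integers. Interpolation has norm at most $C$ and reproduces the Taylor polynomial of degree $r-1$. By Lemma 9 and the choice of side length, the interpolant $w$ satisfies
$$C^{-1}M_\emptyset(g)\le n!\,e^{w(g)}\le CM_\emptyset(g).\tag{17}$$
- **The corner fails.** Then $\kappa_\emptyset\ge0.09$ on the cell. Let $w$ be the constant $\lfloor\hat F_\emptyset-n\log n-0.06\gamma n\rfloor$.

This construction is fast. The coefficients have at most $C\log n$ bits, and $|w|\le Cn$. In both cases,

$$U_\emptyset(g)\le C_1\,n!\,e^{\lfloor w(g)\rfloor}\qquad(g\in\mathcal G)\tag{18}$$

for a computable constant $C_1=C_1(\beta)$.

### 6.3 Sampling lattice points

We use real quantifier elimination in the following form [24]. Suppose a first-order formula over $\mathbb R$ has a bounded number of variables and polynomials, of bounded degree. Then an equivalent quantifier-free formula of bounded size can be computed in time polynomial in the bit length of the coefficients. With $C\log n$ bits this is fast, since any fixed power of $\log n$ is at most $Cn$.

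**Lemma 10.** *Let $S\subset[-L\ell,L\ell]^r$ be defined by such a formula. There is a fast construction of a partition of $S$ into at most $C\log^rn$ nonempty sets $S^\lambda$, together with integers $N_\lambda$, such that:*

1. *$S^\lambda$ contains $N_\lambda$ points at pairwise $\ell^\infty$ distance at least $1/2$.*
2. *A fast procedure returns each integer point of $S^\lambda$ with probability exactly $1/(C_2N_\lambda)$, and otherwise aborts. The constant $C_2$ depends only on the bound on the formula size.*

*Proof.* Consider a nonempty bounded finite union of points and intervals in $\mathbb R$, whose longest component has length $d$. Its *class* is the power of two $\lambda$ with $\lambda\le1+d<2\lambda$.

For a vector of classes $\lambda=(\lambda_1,\dots,\lambda_r)$, put $S_r=S$ and

$$S_{i-1}=\big\{x\in\mathbb R^{i-1}:\{t:(x,t)\in S_i\}\text{ is nonempty and has class }\lambda_i\big\}.$$

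Let $S^\lambda$ consist of the $x$ with $(x_1,\dots,x_i)\in S_i$ for all $0\le i\le r$. Each point of $S$ lies in exactly one $S^\lambda$, as one sees by determining $\lambda_r,\lambda_{r-1},\dots$ in turn. Also, $S^\lambda$ is nonempty exactly when $S_0$ is.

Containing an open interval of a given length is a first-order condition. Hence quantifier elimination describes every $S_i$, and each fiber has at most $b$ components for a constant $b$.

Set $N_\lambda=\prod_i\lambda_i$. A fiber of class $\lambda_i$ contains $\lambda_i$ points spaced by $1/2$. Choosing coordinates successively proves the first claim.

The same fiber contains at most $2b\lambda_i$ integers, which can be listed by testing all $2L\ell+1$ candidates. Choose each with probability $1/(2b\lambda_i)$, one coordinate at a time. This proves the second claim with $C_2=(2b)^r$. ∎

### 6.4 Completion of the proof of Theorem 1

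For each cell $Q$ and integer $|\tau|\le Cn$, apply Lemma 10 to $\{\ell g:g\in Q,\ \tau\le w(g)<\tau+1\}$. This gives at most $Cn^2\log^rn\le Cn^3$ pieces. Assign each piece the weight $n!\,e^\tau N_\lambda$, and let $T_0$ be the total weight.

**Each weight is at most $C\Sigma_\emptyset$.** On a failing cell, this follows from (4), the definition of $w$, and $N_\lambda\le C|\mathcal G|$.

For a passing cell, note first that every $g\in\mathcal Q$ has a neighbor $g'\in\mathcal G$ with

$$\|g-g'\|_\infty\le1/\ell,\qquad F_\emptyset(g')\ge F_\emptyset(g)-r.$$

Indeed, rounding the coordinates of $g$ at random and without bias increases $n\|u-g\|_2^2$ by at most $r$ in expectation, for every $u$.

Apply this to the $N_\lambda$ separated points of the piece, divided by $\ell$. Each lattice point is used at most $5^r$ times. Hence their values $M_\emptyset(g)$ sum to at most $(5e)^r\Sigma_\emptyset$, and (17) proves the claim. By (14), we conclude that $T_0\le Cn^3Z$.

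**Implementing Step 1.** Choose a piece with probability proportional to its weight, and run the procedure of Lemma 10. Each $g\in\mathcal G$ is proposed with probability $n!\,e^{\lfloor w(g)\rfloor}/(C_2T_0)$. Keep it with probability

$$\frac{U_\emptyset(g)}{C_1n!\,e^{\lfloor w(g)\rfloor}},$$

which is at most one by (18). This implements Step 1 with $T=C_1C_2T_0$. In particular, $T\ge\sum_gU_\emptyset(g)\ge\Sigma_\emptyset$.

Evaluating $U_\emptyset(g)$ is fast unless $\kappa_\emptyset(g)>0.1$. For such $g$, both cases in the definition of $w$ give $n!\,e^{w(g)}\le Ce^{-0.06\gamma n}\Sigma_\emptyset$. Proposing any such $g$ is therefore negligible.

An attempt is now fast in expectation, and it succeeds with probability at least $1/(Cn^3)$. By Section 5, this proves both parts of Theorem 1 with the bound $f(\beta)n^c$. ∎

## 7. Hardness at Small Regularization

We prove Theorem 3 by reduction from Max-Cut. Let the input graph have edge set $E$ and $k$ vertices, where $k$ is a large power of two. Put $N=k^3$, $n=2N$ and $\alpha=1/6000$.

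**Construction.** Each space has $N$ *anchors* and $N$ *spin points*. Divide the spin points into $k$ consecutive blocks of length $k^2$, one for each vertex. Let $i^+$ be the cyclic successor of $i$ in its block. Let $c_1,\dots,c_N\in\{\pm1\}^N$ be the rows of a Hadamard matrix.

Define symmetric $n\times n$ matrices $A,B$ with zero diagonal as follows.

- Between distinct anchors, both equal a symmetric matrix $V$ whose entries above the diagonal are independent and uniform in $\{1,2\}$.
- Between a spin point $i$ and an anchor $a$, set $A_{ia}=\alpha(c_i(a)+c_{i^+}(a))$ and $B_{ia}=\alpha c_i(a)$.
- Between distinct spin points, set $B_{ii'}=\alpha(-1)^{i+i'}$. Set $A_{ii'}=-B_{ii'}$ if their blocks are adjacent in the graph, and $A_{ii'}=0$ otherwise.

Take the off-diagonal distances to be $(6+A)/8$ and $(6+B)/8$. They lie in $[1/2,1]$, so they define metrics. Write $B^\sigma_{ii'}=B_{\sigma(i)\sigma(i')}$. Up to a known factor,

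$$Z=\sum_\sigma e^{tY(\sigma)},\qquad Y(\sigma)=\langle A,B^\sigma\rangle,\qquad t=\frac1{32n\epsilon}.$$

Choose the constant in the theorem so that $\alpha^2tN\ge2\log n$.

**The anchors stay fixed.** We use the standard robust asymmetry of random graphs (cf. [25]). Extend $V$ by zeros, and suppose that $\sigma$ moves $j\ge1$ anchors.

At least $j(N-2)/2$ unordered anchor pairs $e$ have $\sigma(e)\ne e$. Each set $\{e,\sigma(e)\}$ meets at most two others, so at least $jN/7$ of these sets are disjoint. The corresponding events $V_e\ne V_{\sigma(e)}$ are independent, and each has probability at least $1/2$. By Hoeffding's inequality, at least $jN/28$ of them occur, except with probability $e^{-jN/56}$.

There are at most $n^{2j}$ possible restrictions of $\sigma$ to the anchors. A union bound shows that, with probability $1-o(1)$, every $\sigma$ satisfies

$$\langle V,V^\sigma\rangle=\|V\|_2^2-\tfrac12\|V-V^\sigma\|_2^2\le\|V\|_2^2-jN/28.$$

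At most $j$ transpositions turn $\sigma$ into a permutation $\sigma'$ that fixes all anchors. They affect at most $4jn$ terms of $Y(\sigma)-\langle V,V^\sigma\rangle$, and each term has absolute value at most $6\alpha$. Therefore

$$Y(\sigma)\le Y(\sigma')-jN/28+96\alpha jN\le Y(\sigma')-jN/56.$$

For given $\sigma'$ and $j$ there are at most $n^{2j}$ choices of $\sigma$. By the choice of $t$, permutations that fix all anchors carry at least half of the total weight.

**The blocks encode a cut.** Let $\sigma$ fix all anchors. Let $d(\sigma)$ count the spin points with $\sigma(i)\notin\{i,i^+\}$, and for each block $v$ put $b_v=\sum_{i\in v}(-1)^{i+\sigma(i)}$. Orthogonality of the Hadamard rows gives

$$Y(\sigma)=\|V\|_2^2+2\alpha^2N\big(N-d(\sigma)\big)-2\alpha^2\sum_{\{v,v'\}\in E}b_vb_{v'}.$$

The last sum is multilinear in $b\in[-k^2,k^2]^k$. Every vertex of this cube is attained with $d(\sigma)=0$, by using the identity or the cyclic shift in each block. Thus $Y(\sigma)\le Y^*-2\alpha^2Nd(\sigma)$, where the value

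$$Y^*=\|V\|_2^2+2\alpha^2N^2+2\alpha^2k^4\big(2\,\mathrm{MaxCut}-|E|\big)$$

is attained.

At most $n^{2d}2^k$ of these permutations have $d(\sigma)=d$. Indeed, once the $d$ exceptional pairs are fixed, the remaining allowed pairs form paths and at most $k$ cycles. Summing over $d$ gives

$$tY^*\le\log\sum_\sigma e^{tY(\sigma)}\le tY^*+(k+2)\log2.$$

A unit change in the maximum cut changes $tY^*$ by $4\alpha^2tk^4\ge8k\log n$. Hence a factor-two approximation of $Z$ determines the maximum cut. Max-Cut is NP-hard, and under randomized ETH it has no $2^{o(k)}$-time algorithm, by sparsification [26] and the standard linear-size reduction. Since $n=2k^3$, the theorem follows. ∎

## 8. Summary

**Results.** For bounded costs and every fixed regularization, the Gibbs law on GW matchings can be sampled exactly in expected polynomial time, with an absolute exponent. EGW gives its free energy up to $O_\epsilon(\log n/n)$, whether or not EGW is convex. Approximate counting takes subexponential time for $1/\epsilon=o(\log n)$ and is NP-hard, under randomized reductions, at a large multiple of $\log n$.

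**Open questions.** Our $f$ is far larger than the doubly exponential growth that Theorem 3 requires. We do not know whether one algorithm achieves time $\exp(e^{O(\beta)})n^c$. We also do not know whether quasi-polynomial time suffices when $1/\epsilon$ is a small multiple of $\log n$.
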